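# Exact Splittings for the Difference-of-Convex Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-convex Langevin algorithm (DC-LA) of Luu and Wang divides a potential $V$ between an explicit step and a proximal step. The target $\pi\propto e^{-V}$ does not depend on this splitting, but the limit law of the chain does. We ask whether some splitting makes the two equal. We prove that one does, in every dimension, for every step size, and for every locally Lipschitz $V$ with finite Fisher information. The noise remains standard Gaussian and there is no rejection step. For dissipative semiconcave potentials, the exact splitting is a difference-of-convex (DC) decomposition under a dimension-free step size condition, and the chain converges geometrically in every $q$-Wasserstein distance with no discretization error. Conversely, no DC decomposition is exact unless $V$ is locally semiconcave. These are existence results: we do not give an efficient way to compute the splitting.

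## 1 Introduction

Consider sampling from $\pi\propto e^{-V}$ on $\mathbb R^d$, where $V=f+r_1-r_2$, $f$ is smooth and $r_1,r_2$ are convex. Luu and Wang (2026) pass to Moreau envelopes, set $V_\lambda=f+r_1^\lambda-r_2^\lambda$, and introduce DC-LA:
$$X_{k+1}=\operatorname{Prox}_{\gamma r_1^\lambda}\big(X_k-\gamma\nabla f(X_k)+\gamma\nabla r_2^\lambda(X_k)+\sqrt{2\gamma}\,Z_{k+1}\big).\tag{1}$$
Here the $Z_k$ are independent standard Gaussian vectors. Under distant dissipativity and regularity conditions on $r_1,r_2$, they show that the law $p_{X_k}$ of $X_k$ satisfies
$$W_q(p_{X_{k+1}},\pi)\le A_\lambda\rho_\lambda^{k\gamma}+B_\lambda\gamma^{1/(2q)}+C\lambda^{1/q}.\tag{2}$$

In their experiments, the explicit unadjusted Langevin algorithm (ULA) is too diffuse. The scheme that treats the whole regularizer implicitly (PSGLA) is too concentrated. DC-LA lies in between. Apart from smoothing, the three differ only in the choice of $h$ in
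$$X_{k+1}=\operatorname{Prox}_{\gamma h}\big(X_k-\gamma\nabla(V-h)(X_k)+\sqrt{2\gamma}\,Z_{k+1}\big).\tag{3}$$
A DC function has infinitely many decompositions, so in the DC setting $h$ is a free parameter. This raises a question:

> At a fixed step size, can the potential be split so that the discretization error vanishes?

| Scheme | Implicit part $h$ | Invariant law |
|---|---|---|
| ULA | $0$ | biased in general |
| PSGLA | $r_1-r_2$ | biased in general |
| DC-LA (applied to $V_\lambda$) | $r_1^\lambda$ | biased in general |
| Trapezoidal rule | $V/2$ | exact for Gaussian targets |
| Theorem 4.2 | determined by (5) | exact under Assumption 1 |

*Table 1: Instances of (3).*

As in DC programming, we require the subproblem of the implicit step to be convex. That is, $\frac12|x|^2+\gamma h$ must be convex, while $h$ itself need not be. This freedom is needed already on the line (Theorem 5.1(iii)).

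**Contributions.**

- An exact splitting exists for every step size and every target with locally Lipschitz potential and finite Fisher information (Theorem 4.2). No convexity or dissipativity is needed.
- Exact splittings are close to the Euclidean one when $\gamma$ is small (Theorem 4.3).
- If $V$ is dissipative and semiconcave, exact splittings are DC decompositions below an explicit step size, which is sharp for a Gaussian. Local semiconcavity is necessary (Theorem 4.5).
- For Lipschitz $r_1,r_2$, changing the DC decomposition of $V_\lambda$ removes the second term of (2). If the explicit component may be nonconvex, the third term can be removed as well (Corollary 4.7).
- On the line, the exact splitting is unique and we give an explicit rate (Theorem 5.1).

### Related work

**Bias of unadjusted samplers.** The bound (2) builds on Renaud et al. (2025). For strongly convex potentials, the $W_2$ bias is now known to be $O(\gamma)$ for ULA in the smooth case (Pedrotti and Whalley, 2026) and $\widetilde O(\gamma)$ for Moreau–Yosida ULA (Xin and Zhang, 2026). For very smooth potentials, modified equations give any finite order (Abdulle et al., 2014). Metropolis corrections and the proximal sampler (see Chen et al., 2022) are unbiased, but they need a rejection step or an inner sampling oracle.

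**Exact schemes for Gaussians.** The trapezoidal and implicit midpoint rules preserve Gaussian targets (Wibisono, 2018; Hodgkinson et al., 2021; Wang and Lu, 2026). These are the closest earlier results. We know of no earlier result on exactness of (3) for non-Gaussian targets.

**Choice of decomposition.** Without noise, (3) is the DC algorithm of Pham Dinh and Le Thi (1997). Niu (2026) studies how the decomposition sets the metric of its continuous-time limit.

**Transport methods.** Our construction alternates a random move with a monotone rearrangement. Deterministic schemes of this kind are due to Brenier (2009). The equation we solve is related to the moment measure problem (Cordero-Erausquin and Klartag, 2015), a variant of which Vesseron et al. (2025) solve by a fixed point on Brenier potentials. Lemma A.3 is not new: the estimate and the method are Gwóźdź's (2026), extending Caffarelli (2000).

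## 2 Preliminary

### 2.1 Bregman remainders and semiconcavity

We identify measures with their densities. $B_R$ is the open ball of radius $R$ about $0$. For a locally Lipschitz $g$, $\nabla g$ is a fixed locally bounded Borel field equal to the gradient almost everywhere. If $g$ is convex, it is a selection of subgradients, and $\Delta g$ is a nonnegative measure. Put
$$D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$
We call $g$ *$L$-semiconcave* if $\frac L2|x|^2-g$ is convex. It is *locally semiconcave* if this holds on each ball for some $L$.

### 2.2 Brenier maps

Call a probability measure *regular* if it has a positive, locally Lipschitz density on $\mathbb R^d$.

**Lemma 2.1.** *Let $\sigma$ be regular.*

(i) *For every probability measure $\mu$ there is a convex $\phi:\mathbb R^d\to\mathbb R$ with $(\nabla\phi)_\#\sigma=\mu$. The Brenier map $T_\mu=\nabla\phi$ is unique almost everywhere. If $\mu_n\to\mu$ weakly, then $T_{\mu_n}\to T_\mu$ in $\sigma$-probability.*

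(ii) *Let $\Omega$ be $\mathbb R^d$ or an open ball. Let $\mu$ be a probability density on $\Omega$ that is bounded away from $0$ and $\infty$ on bounded subsets. If both densities are $C^{k,\alpha}_{\rm loc}$, with $k\ge0$ and $0<\alpha<1$, then $T_\mu$ is a $C^{k+1,\alpha}_{\rm loc}$ diffeomorphism of $\mathbb R^d$ onto $\Omega$.*

Part (i) comes from McCann (1995). Its last claim holds because cyclically monotone couplings are unique and closed under weak limits; see also Villani (2009, Corollary 5.23). Part (ii) is Theorem 1 of Cordero-Erausquin and Figalli (2019), and is elementary for $d=1$.

### 2.3 Gaussian noise and general drifts

Write $H(\mu)=\int\mu\log\mu$.

**Lemma 2.2.** *Let $\nu$ be a probability measure and $\mu=\nu*\mathcal N(0,2\gamma I)=e^{-W}$.*

(i) *$W$ is smooth and $\nabla^2W\preceq I/(2\gamma)$.*

(ii) *If $\nu,\pi$ have finite second moments and $H(\pi)$ is finite, then $2\gamma\,(H(\mu)-H(\pi))\le W_2^2(\nu,\pi)-W_2^2(\mu,\pi)$.*

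Part (i) holds because $|y|^2/(4\gamma)-W(y)$ is a log-Laplace transform. Part (ii) is Lemma 5 of Durmus et al. (2019).

**Lemma 2.3.** *Let $b$ be Borel and locally bounded, and let $\mathsf Q(y,\cdot)=\mathcal N(y-\gamma b(y),2\gamma I)$.*

(i) *If $\mathsf Q$ has an invariant probability measure $\mu$, the chain converges to $\mu$ in total variation from every initial law.*

(ii) *Suppose also that $\mathsf Q\mathcal V\le\frac12\mathcal V+C\mathbf 1_{B_R}$ for a continuous $\mathcal V\ge1$. Then $\mu(\mathcal V)<\infty$, and there are $A>0$, $\rho\in(0,1)$ with $\int\mathcal V\,d|\mathsf Q^k(y,\cdot)-\mu|\le A\rho^k\mathcal V(y)$ for all $k,y$.*

These are Doob's theorem (Kulik and Scheutzow, 2015) and Theorem 15.0.1 of Meyn and Tweedie (2009). They apply because the transition density is bounded away from zero on bounded sets.

## 3 Langevin algorithm with a free splitting

We normalize $V$ so that $\pi=e^{-V}$.

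**Assumption 1.** $V:\mathbb R^d\to\mathbb R$ is locally Lipschitz and $\mathcal I:=\int|\nabla V|^2d\pi<\infty$.

**Splittings.** Fix $\gamma>0$. A *splitting* is a strictly convex, superlinear function $\phi:\mathbb R^d\to\mathbb R$. It represents the decomposition $\gamma V=\phi-(\phi-\gamma V)$, and we call it a *DC splitting* if $\phi-\gamma V$ is convex. Its chain is
$$\begin{aligned}Y_{k+1}&=\nabla\phi(X_k)-\gamma\nabla V(X_k)+\sqrt{2\gamma}\,Z_{k+1},\\ X_{k+1}&=\operatorname{argmin}_x\{\phi(x)-\langle x,Y_{k+1}\rangle\}=\nabla\phi^*(Y_{k+1}).\end{aligned}\tag{4}$$
The splitting is *exact* if $\pi$ is invariant for $\{X_k\}$. Adding an affine function to $\phi$ does not change $\{X_k\}$.

With $\phi=\frac12|x|^2+\gamma h$, (4) is (3). In particular, DC-LA is (4) for the potential $V_\lambda$ and $\phi=\frac12|x|^2+\gamma r_1^\lambda$. This is a DC splitting when $f$ is $L_f$-smooth and $\gamma L_f\le1$.

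The next lemma, proved in Appendix B.1, expresses invariance as an equality in law.

**Lemma 3.1.** *Let $\sigma$ be regular, and let $X\sim\sigma$ and $Z\sim\mathcal N(0,I)$ be independent. A convex $\phi:\mathbb R^d\to\mathbb R$ is a splitting whose chain preserves $\sigma$ if and only if*
$$\nabla\phi(X)\overset{d}{=}\nabla\phi(X)-\gamma\nabla V(X)+\sqrt{2\gamma}\,Z.\tag{5}$$
*In that case $\phi\in C^2$, $\nabla\phi$ is a diffeomorphism of $\mathbb R^d$, and $p_{X_k}\to\sigma$ in total variation from every initial law.*

*Remark 3.2.* Let $\pi=\mathcal N(0,\Lambda^{-1})$ and $h=V/2$. The two sides of (5) are centered Gaussians with covariances $(I+\frac\gamma2\Lambda)^2\Lambda^{-1}$ and $(I-\frac\gamma2\Lambda)^2\Lambda^{-1}+2\gamma I$. These agree, which is the known exactness of the trapezoidal rule.

The following two assumptions are not needed for existence.

**Assumption 2 (Dissipativity).** There are $m>0$ and $K\ge0$ such that $D_V(y,x)\ge\frac m2|y-x|^2-K|y-x|$ for all $x,y$.

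**Assumption 3.** There are $L>0$ and $G\ge0$ such that $D_V(y,x)\le\frac L2|y-x|^2+G|y-x|$ for all $x,y$.

## 4 Analysis of exact splittings

### 4.1 Existence

We first give a criterion for solving (5). The proof, in Appendix B.2, solves a damped equation by a fixed point theorem. The second moment of that equation then bounds $\Delta\phi$ independently of the damping, which is enough to pass to the limit.

**Lemma 4.1.** *Let $\sigma$ be regular, with $\nabla V\in L^2(\sigma)$. Suppose that for each $R>0$ there is $c_R>0$ such that*
$$\int\langle\nabla\psi,\nabla V\rangle\,d\sigma\ge c_R\,\Delta\psi(B_R)\tag{6}$$
*for every convex $\psi:\mathbb R^d\to\mathbb R$ with $\nabla\psi\in L^2(\sigma)$. Then (5) has a convex solution for every $\gamma>0$.*

For $\sigma=\pi$, the left side of (6) equals $\int\pi\,d\Delta\psi$ by Lemma A.2. Hence (6) holds with $c_R=\inf_{B_R}\pi$, and Lemmas 3.1 and 4.1 give our main result.

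**Theorem 4.2.** *Under Assumption 1, an exact splitting exists for every $\gamma>0$. Every exact splitting is $C^2$, and its chain converges to $\pi$ in total variation from every initial law.*

Exactness does not require a large distortion of the geometry. The proof of the next theorem is in Appendix B.3.

**Theorem 4.3.** *Under Assumption 1, suppose that $\pi$ has a finite second moment. Every exact splitting with $\nabla\phi\in L^2(\pi)$ satisfies*
$$\int\Delta\phi\,d\pi=d+\frac{\gamma\mathcal I}2,\qquad \int\big\|(\nabla^2\phi)^{1/2}-I\big\|_F^2\,d\pi\le\frac{\gamma\mathcal I}2 .$$

When $\mathcal I=\int\Delta V\,d\pi$, the identity reads $\int\Delta h\,d\pi=\frac12\int\Delta V\,d\pi$. On average, the implicit step must receive exactly half of the curvature.

### 4.2 DC splittings and convergence

Under Assumption 2, define
$$m_*=\sup_{0<\epsilon<1}2(1-\epsilon)\,m\,e^{-2K^2/(\epsilon m)}.$$
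Thus $m_*\ge me^{-4K^2/m}$, and $m_*=2m$ when $K=0$.

**Lemma 4.4.** *Under Assumptions 1 and 2, every exact splitting satisfies $\nabla^2\phi\succeq\sqrt{\gamma m_*}\,I$.*

Indeed, by (5), $\nabla\phi^*$ is the Brenier map from a Gaussian convolution to $\pi$. By Lemma 2.2(i), Lemma A.3 applies with $\beta=1/(2\gamma)$.

**Theorem 4.5.** *Let Assumption 1 hold.*

(i) *If an exact DC splitting exists for some $\gamma>0$, then $V$ is locally semiconcave.*

(ii) *If $V$ is $L$-semiconcave and satisfies Assumption 2, then for $\gamma\le m_*/L^2$ every exact splitting is a DC splitting.*

For (i), $\gamma V$ is the $C^2$ function $\phi$ minus a convex function. For (ii), Lemma 4.4 gives $\nabla^2\phi\succeq\gamma LI$, so $\phi-\gamma V$ is convex.

The threshold in (ii) is sharp for $V=Lx^2/2$ on the line. There $m_*/L^2=2/L$, and the exact splitting, which is unique by Theorem 5.1, has $(\phi-\gamma V)''=1-\gamma L/2$.

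Theorem 4.5 distinguishes the two kinds of nonsmoothness. Concave kinks, such as those of $-r_2$, are compatible with exactness. Convex kinks are not. For example, with the $\ell_1-\ell_2$ prior in dimension $d\ge2$, no DC decomposition is exact at any step size.

The next theorem, proved in Appendix B.4, allows both kinds of kink.

**Theorem 4.6.** *Under Assumptions 1–3, let $\gamma\le m_*/L^2$ and let $\phi$ be any exact splitting. Then $\nabla\phi\in L^2(\pi)$. For every $q\ge1$ and every bounded $X_0$, there are $A>0$ and $\rho\in(0,1)$ such that*
$$W_q(p_{X_k},\pi)\le A\rho^k\qquad\text{for all }k .$$

The constants depend on $d$, $V$, $\gamma$, $\phi$ and $q$, and $A$ also depends on $X_0$. Since $\gamma$ need not shrink with the tolerance $\varepsilon$, $O(\log(1/\varepsilon))$ iterations suffice.

We now specialize to the Lipschitz setting of Luu and Wang. By their Lemma 4.1, distant dissipativity of $V$ is then equivalent to that of $f$. The proof is in Appendix B.5.

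**Corollary 4.7.** *Let $V=f+r_1-r_2$, with $r_i$ convex and $G_i$-Lipschitz. Let $f$ be $L_f$-smooth, with $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$. Define $m_*$ using $K=(m+L_f)R+2G_2$. Let $X_0$ be bounded and $q\ge1$.*

(i) *If $\gamma\le m_*\lambda^2/(1+\lambda L_f)^2$, then $V_\lambda$ has a DC splitting with $W_q(p_{X_k},\pi_\lambda)\le A\rho^k$, where $\pi_\lambda\propto e^{-V_\lambda}$.*

(ii) *If $\gamma\le m_*/L_f^2$, then $V$ has a splitting with $W_q(p_{X_k},\pi)\le A\rho^k$.*

## 5 Examples

### 5.1 Targets on the line

We say that $\pi$ satisfies LSI($C$) if $\mathrm{KL}(\alpha\|\pi)\le\frac C2\int|\nabla\log(\alpha/\pi)|^2d\alpha$ for all $\alpha$. The results of this subsection are proved in Appendix B.6.

**Theorem 5.1.** *Let $d=1$ and let Assumption 1 hold.*

(i) *For each $\gamma$, the exact splitting is unique up to affine functions.*

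(ii) *If it is a DC splitting, then $\phi''\le2$. If moreover $V$ is $L$-smooth and $\pi$ satisfies LSI($C$), then*
$$\mathrm{KL}(p_{X_k}\|\pi)\le\Big(1+\frac{2\gamma}{(2+\gamma L)^2C}\Big)^{-k}\mathrm{KL}(p_{X_0}\|\pi).$$

(iii) *If its implicit part $h$ is convex along a sequence $\gamma\to0$, then $V$ is convex.*

By (iii), a non-log-concave target on the line requires a nonconvex $h$ at all small step sizes. Among log-concave targets, the original scheme (1) already has non-Gaussian exact instances.

**Example 5.2.** Fix $\gamma$. Let $\nu$ be a non-Gaussian log-concave law convolved with $\mathcal N(0,1)$. Let $Q_t$ be the quantile function of $\nu*\mathcal N(0,2t)$. Define $\pi$ through its quantile function by
$$\frac1{Q_\pi'}=\frac1\gamma\int_0^\gamma\frac{dt}{Q_t'}.\tag{7}$$
Then $\pi$ is non-Gaussian. For small $\lambda$, we have $\pi\propto e^{-f-r_1^\lambda}$ for a smooth convex $f$ and a convex $r_1$ such that $\pi$ is invariant for (1) with $r_2=0$.

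### 5.2 A Gaussian potential with the wrong splitting

The freedom that removes the bias can also make it arbitrary. The proof is in Appendix B.7.

**Proposition 5.3.** *Let $\nabla V(x)=x$, and let $\sigma$ be any regular centered law with a finite second moment. For every $\gamma>0$ there is a splitting whose chain converges to $\sigma$. It is a DC splitting if $-\log\sigma$ satisfies Assumption 2 and $\gamma$ is at most the corresponding $m_*$.*

Here $\{Y_k\}$ is ULA for the convex potential $u=\phi^*$, and $\nabla u$ maps its invariant law to $\sigma$. The proposition is therefore a discrete-time counterpart of the existence theorem of Cordero-Erausquin and Klartag (2015), in which $\nabla u$ maps $e^{-u}$ to $\sigma$.

## 6 Conclusion

The discretization bias of the forward-backward Langevin scheme can be removed at any step size by changing the splitting. Whether this is possible within DC decompositions is governed by semiconcavity.

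Our construction uses transport maps from $\pi$, so it is not a practical sampler. Approximating an exact splitting, for instance by an input-convex network, remains to be studied. For $d\ge2$, we have proved neither uniqueness nor a rate $e^{-ck\gamma}$ with $c$ independent of $\gamma$.

## A Lemmas

**Lemma A.1.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\psi\ge\psi(0)=0$. Then*
$$\max\Big\{|B_R|\sup_{B_R}\psi,\ \tfrac32R^2\Delta\psi(B_R)\Big\}\le\int_{B_{2R}}\langle x,\nabla\psi\rangle\,dx\le2R^2\Delta\psi(B_{2R}).$$

*Proof.* By integration by parts, the integral equals $\frac12\int(4R^2-|x|^2)_+\,d\Delta\psi$. This gives both bounds involving $\Delta\psi$. Convexity gives $\langle x,\nabla\psi(x)\rangle\ge\psi(x)\ge0$. For $x\in B_R$, Jensen's inequality gives $|B_R|\psi(x)\le\int_{x+B_R}\psi\le\int_{B_{2R}}\psi$. ∎

**Lemma A.2.** *Under Assumption 1, let $\psi$ be convex with $\nabla\psi\in L^2(\pi)$. Then $\int\langle\nabla\psi,\nabla V\rangle\,d\pi=\int\pi\,d\Delta\psi$.*

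*Proof.* Take smooth compactly supported $0\le\chi_n\uparrow1$ with $\|\nabla\chi_n\|_\infty\to0$. Since $\chi_n\pi$ is Lipschitz with compact support,
$$\int\chi_n\pi\,d\Delta\psi=\int\chi_n\langle\nabla\psi,\nabla V\rangle\,d\pi-\int\langle\nabla\psi,\nabla\chi_n\rangle\,d\pi .$$
Apply monotone convergence on the left and dominated convergence on the right. ∎

The next lemma is a version of Corollary 3.6 of Gwóźdź (2026). We include a proof by the same joint maximum principle, because our hypothesis is stated through $D_V$ and our source measure is not known in advance to have a second moment.

**Lemma A.3.** *Let $\mu=e^{-W}$ with $W$ smooth and $\nabla^2W\preceq\beta I$. Let $V$ satisfy Assumption 2. For $0<\epsilon<1$, the Brenier map $P=\nabla u$ from $\mu$ to $\pi$ is Lipschitz with constant*
$$\ell_0=e^{K^2/(\epsilon m)}\sqrt{\beta/((1-\epsilon)m)} .$$

*Proof. Step 1: reduction.* Mollifying $V$ preserves Assumption 2. The mollified measures, conditioned on $B_n$, converge weakly to $\pi$, since their potentials share a quadratic lower bound. By Lemma 2.1(i), we may therefore assume that $V$ is smooth and that the target is proportional to $e^{-V}\mathbf 1_{B_n}$. By Lemma 2.1(ii), $P$ is then a smooth diffeomorphism onto $B_n$, and
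$$\log\det\nabla^2u=V\circ P-W+\text{const}.\tag{8}$$

Suppose that $|y_j|\to\infty$, $y_j/|y_j|\to e$ and $P(y_j)\to p$. Monotonicity gives $\langle p-P(w),e\rangle\ge0$ for all $w$, so $p=ne$. Hence $P(y+z)-P(y)\to0$ as $|y|\to\infty$, uniformly for bounded $z$.

*Step 2: the penalty.* Fix $\ell>\ell_0$ and set
$$\kappa(s)=(K-\epsilon ms/2)_+,\qquad g(s)=\frac s\ell\exp\int_0^s\kappa,\qquad\omega(t)=\int_0^tg^{-1}.$$
The function $g$ is an increasing $C^1$ bijection of $[0,\infty)$. Since $\int_0^\infty\kappa=K^2/(\epsilon m)$, we have $ct^2\le\omega(t)\le\ell t^2/2$ for some $c>0$, and
$$\beta g(s)^2<(1-\epsilon)ms^2\qquad(s>0).\tag{9}$$
It suffices to show that $F(y,z)=D_u(y+z,y)-\omega(|z|)\le0$, since this gives $\nabla^2u\preceq\ell I$.

Suppose that $\sup F>0$. We have $D_u(y+z,y)\le\langle P(y+z)-P(y),z\rangle\le2n|z|$. Together with Step 1, this shows that $F$ attains its maximum at some $(y,z)$, with $z\ne0$. At this point put
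$$M=\nabla^2u(y),\quad M'=\nabla^2u(y+z),\quad e=\frac z{|z|},\quad s=\omega'(|z|),\quad a=\frac s{|z|},\quad\tau=1+s\kappa(s).$$
Then $|z|=g(s)$ and $\omega''(|z|)=a/\tau$. The first-order conditions are
$$P(y+z)-P(y)=Mz=se .$$
In particular, $Me=ae$.

*Step 3: a lower bound.* Use $\operatorname{tr}(M^{-1}M')-d\ge\log\det(M^{-1}M')$, then (8), the first-order conditions and (9):
$$\begin{aligned}\operatorname{tr}(M^{-1}\nabla^2_{yy}F)&=\operatorname{tr}(M^{-1}M')-d-\langle\nabla\log\det\nabla^2u(y),z\rangle\\&\ge D_V(P(y+z),P(y))-D_W(y+z,y)\\&\ge\tfrac m2s^2-Ks-\tfrac\beta2|z|^2>\tfrac{\epsilon m}2s^2-Ks\ge1-\tau .\end{aligned}$$

*Step 4: an upper bound.* The full Hessian of $F$ is negative semidefinite, and $\nabla^2_{yz}F=M'-M$. Let $t=\langle e,M'e\rangle/a$. Testing the Hessian on $(0,e)$ gives $0<t\le1/\tau\le1$. Testing it on $(e,-\tau e)$ gives
$$\frac{\langle e,\nabla^2_{yy}F\,e\rangle}a\le2\tau(t-1)-\tau^2(t-1/\tau)=t(2\tau-\tau^2)-\tau\le1-\tau .$$
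Since $\nabla^2_{yy}F\preceq0$ and $M^{-1}\succeq ee^\top/a$, we get $\operatorname{tr}(M^{-1}\nabla^2_{yy}F)\le1-\tau$. This contradicts Step 3. ∎

## B Proofs

Throughout, $\xi=-\gamma\nabla V(X)+\sqrt{2\gamma}Z$, with $Z\sim\mathcal N(0,I)$ independent of $X$.

### B.1 Proof of Lemma 3.1

Suppose that $\sigma$ is invariant and $X_0\sim\sigma$. Then $X_1\sim\sigma$, so $\phi$ is almost surely differentiable at $X_1$. Since $Y_1\in\partial\phi(X_1)$, we get $Y_1=\nabla\phi(X_1)$. This is (5).

Conversely, assume (5). Then $\mu=(\nabla\phi)_\#\sigma$ is a Gaussian convolution, so its density is smooth and positive. By Lemma 2.1(ii), $\nabla\phi$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Injectivity makes $\phi$ strictly convex. Surjectivity makes $\phi^*$ finite, so $\phi$ is superlinear.

The chain $Y_k=\nabla\phi(X_k)$ has the form in Lemma 2.3, with $b=\nabla V\circ\nabla\phi^*$, and (5) says that $\mu$ is invariant for it. Apply Lemma 2.3(i) and push forward by $\nabla\phi^*$. ∎

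### B.2 Proof of Lemma 4.1

Let $X\sim\sigma$ and $s^2=\mathbb E|\xi|^2<\infty$. Write $\|\cdot\|$ for the $L^2(\sigma)$ norm.

*Step 1: the damped equation.* Fix $\theta\in[\frac12,1)$. Let $\mathcal M$ be the set of probability measures with second moment at most $s^2/(1-\theta)^2$. It is convex, weakly compact and metrizable. Define
$$\Phi(\mu)=\operatorname{Law}\big(\theta\,T_\mu(X)+\xi\big).$$
Minkowski's inequality gives $\Phi(\mathcal M)\subset\mathcal M$, and $\Phi$ is weakly continuous by Lemma 2.1(i). By the Schauder–Tychonoff theorem, $\Phi$ has a fixed point. Its Brenier map $\nabla\phi_\theta$ lies in $L^2(\sigma)$ and satisfies
$$\nabla\phi_\theta(X)\overset d=\theta\,\nabla\phi_\theta(X)+\xi.\tag{10}$$

*Step 2: uniform bounds.* Taking second moments in (10) gives
$$(1-\theta^2)\|\nabla\phi_\theta\|^2+2\theta\gamma\int\langle\nabla\phi_\theta,\nabla V\rangle\,d\sigma=s^2 .$$
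By (6), both terms on the left are nonnegative. Therefore, for all $R$,
$$\|(1-\theta)\nabla\phi_\theta\|^2\le(1-\theta)s^2,\qquad\Delta\phi_\theta(B_R)\le\frac{s^2}{\gamma c_R}.\tag{11}$$

*Step 3: removing the damping.* Let $\psi_\theta=D_{\phi_\theta}(\cdot,0)$. By (11) and Lemma A.1, these convex functions are locally uniformly bounded. Along a sequence $\theta\to1$, they converge locally uniformly to a finite convex $\phi$, and their gradients converge almost everywhere.

Subtracting the constant vector $\nabla\phi_\theta(0)$ from both sides of (10) gives
$$\nabla\psi_\theta(X)\overset d=\nabla\psi_\theta(X)+\xi-(1-\theta)\nabla\phi_\theta(X).$$
The last term tends to $0$ in $L^2$ by (11). Passing to the limit gives (5). ∎

### B.3 Proof of Theorem 4.3

Let $X\sim\pi$ and $T=\nabla\phi$. Put $\mu=T_\#\pi$ and $\nu=(T-\gamma\nabla V)_\#\pi$, so that $\mu=\nu*\mathcal N(0,2\gamma I)$. Second moments in (5) give
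$$2\gamma\,\mathbb E\langle T(X),\nabla V(X)\rangle=\gamma^2\mathcal I+2\gamma d.\tag{12}$$
By Lemma A.2, this is the stated identity. The same lemma gives $\mathbb E\langle X,\nabla V(X)\rangle=d$. Expanding the square and using (12) and the optimality of $T$, we get
$$W_2^2(\nu,\pi)\le\mathbb E|T(X)-\gamma\nabla V(X)-X|^2=\mathbb E|T(X)-X|^2=W_2^2(\mu,\pi).$$

The entropies $H(\pi)$ and $H(\mu)$ are finite, because both measures have second moments, $\mathcal I<\infty$, and $\mu$ is bounded. By the change of variables formula and Lemma 2.2(ii),
$$\int\log\det\nabla^2\phi\,d\pi=H(\pi)-H(\mu)\ge0 .$$
Hence $\int(\Delta\phi-d-\log\det\nabla^2\phi)\,d\pi\le\gamma\mathcal I/2$. To finish, apply $t-1-\log t\ge(\sqrt t-1)^2$ to each eigenvalue of $\nabla^2\phi$. ∎

### B.4 Proof of Theorem 4.6

Normalize $\phi(0)=0$, so that $u=\phi^*\ge0$. By Lemma 4.4, $\nabla^2\phi\succeq\gamma LI$, and $P=\nabla u$ is a Lipschitz homeomorphism of $\mathbb R^d$. Assumption 3 gives
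$$D_\phi(x',x)\ge\gamma D_V(x',x)-\gamma G(|x|+|x'|).$$
Let $x=P(y)$, $y'=y-\gamma\nabla V(x)+\sqrt{2\gamma}Z$ and $x'=P(y')$. By the Fenchel equality,
$$\begin{aligned}u(y')-u(y)&=\langle x',y'-y\rangle-D_\phi(x',x)\\&\le\sqrt{2\gamma}\,\langle x',Z\rangle-\gamma\big[V(x')-V(0)+D_V(0,x)\big]+\gamma G(|x|+|x'|).\end{aligned}$$
By Assumption 2, the bracket is at least $\frac m2(|x|^2+|x'|^2)-(K+|\nabla V(0)|)(|x|+|x'|)$. So, for a constant $C$,
$$u(y')-u(y)\le C-\frac{\gamma m}4(|x|^2+|x'|^2)+\sqrt{2\gamma}\,|x'||Z|\le C-\frac{\gamma m}4|x|^2+\frac2m|Z|^2 .$$

Let $\mathcal V=e^{mu/8}$, and let $\mathsf Q$ be the kernel of $\{Y_k\}$. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,
$$\mathsf Q\mathcal V(y)\le2^{d/2}e^{mC/8}\,e^{-\gamma m^2|P(y)|^2/32}\,\mathcal V(y).$$
As $|P(y)|\to\infty$ when $|y|\to\infty$, Lemma 2.3(ii) applies with $\mu=(\nabla\phi)_\#\pi$.

The function $u$ is superlinear because $\phi$ is finite. Thus $|y|^q\le C_q\mathcal V(y)$ for every $q$, and in particular $\nabla\phi\in L^2(\pi)$. Theorem 6.15 of Villani (2009) states that $W_q^q(\alpha,\mu)\le2^{q-1}\int|y|^q\,d|\alpha-\mu|$. Since $Y_0=\nabla\phi(X_0)$ is bounded, $W_q(p_{Y_k},\mu)$ decays geometrically. Pushing forward by the Lipschitz map $P$ completes the proof. ∎

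### B.5 Proof of Corollary 4.7

Let $t=|y-x|$. Treating $t\ge R$ and $t<R$ separately gives
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge mt^2-(m+L_f)Rt .$$
Integrating along the segment, we get $\frac m2t^2-(m+L_f)Rt\le D_f(y,x)\le\frac{L_f}2t^2$. Both $D_{r_i}$ and $D_{r_i^\lambda}$ lie in $[0,2G_it]$, and $D_{r_1^\lambda}\le t^2/(2\lambda)$.

Hence $V$ and $V_\lambda$ satisfy Assumption 2 with the stated $K$. Assumption 3 holds for $V$ with $(L,G)=(L_f,2G_1)$. It holds for $V_\lambda$ with $(L,G)=(L_f+1/\lambda,0)$, and $V_\lambda$ is semiconcave with this $L$. Assumption 1 holds because the gradients grow at most linearly and the tails are sub-Gaussian. Now apply Theorems 4.2, 4.5 and 4.6. ∎

### B.6 Proofs of Theorem 5.1 and Example 5.2

Let $X\sim\pi$. Lemma A.2, with $\psi$ linear, gives $\mathbb E\xi=0$. By Fubini's theorem, whenever $U-U'$ is integrable,
$$\mathbb E[U-U']=\int\big(\mathbb P(U'\le t)-\mathbb P(U\le t)\big)\,dt.\tag{13}$$

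*Part (i).* Let $\phi_1,\phi_2$ be exact and put $U_i=\phi_i'(X)$. For $a\in\mathbb R$, apply (13) to $U'=\max(U_1,U_2+a)$ and $U=U'+\xi$:
$$\int\big[\mathbb P(U_1\le t,\,U_2\le t-a)-\mathbb P(U_1+\xi\le t,\,U_2+\xi\le t-a)\big]dt=0 .$$
The two pairs have the same marginals by (5). Since $U_1,U_2$ are increasing functions of $X$, the first probability is the minimum of its two marginal probabilities. The integrand is therefore nonnegative, and by right-continuity it vanishes for all $t,a$. So the two pairs have the same law.

The support of $(U_1+\xi,U_2+\xi)$ is invariant under translations along $(1,1)$, because of the Gaussian term in $\xi$. The support of $(U_1,U_2)$ is the graph of $\phi_2'\circ(\phi_1')^{-1}$. Hence this map is a translation, and $\phi_2-\phi_1$ is affine.

*A heat flow identity.* For any law $\nu$, let $\nu_t=\nu*\mathcal N(0,2t)$ have quantile function $Q_t$. For $t>0$, put $J_t=\nu_t\circ Q_t=1/Q_t'$. Differentiating $\nu_t((-\infty,Q_t(p)])=p$ in $t$ and using $\partial_t\nu_t=\nu_t''$ gives
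$$\partial_tQ_t=-J_t',\qquad\partial_t\log J_t=(\log\nu_t)''\circ Q_t.\tag{14}$$
Let $\bar J=\frac1\gamma\int_0^\gamma J_t\,dt$. Since $J_t\le t^{-1/2}$, dominated convergence shows that $\bar J$ is continuous and $\bar J(0+)=0$. Also, $Q_t\to Q_0$ almost everywhere and locally boundedly as $t\to0$. So, as distributions on $(0,1)$,
$$Q_\gamma-Q_0=-\gamma\bar J'.\tag{15}$$

*Part (ii).* Take $S=\phi'-\gamma V'$ and $\nu=S_\#\pi$. Since $S$ is nondecreasing outside a null set, $Q_0=S\circ Q_\pi$ almost everywhere. By (5), $Q_\gamma=\phi'\circ Q_\pi$. With $J_\pi=\pi\circ Q_\pi$, this gives
$$Q_\gamma-Q_0=\gamma V'\circ Q_\pi=-\gamma J_\pi'.$$
Moreover $J_\pi(0+)=0$, because $\pi$ and $\pi'$ are integrable. Comparing with (15) gives $J_\pi=\bar J$.

By (14) and Lemma 2.2(i), $\sqrt t\,J_t$ is nondecreasing in $t$. Hence
$$\phi''\circ Q_\pi=\frac{J_\pi}{J_\gamma}\le\frac1\gamma\int_0^\gamma\sqrt{\gamma/t}\,dt=2 .$$

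If $V$ is $L$-smooth, then $S$ is $(2+\gamma L)$-Lipschitz. So $\nu$ satisfies LSI($C'$) with $C'=(2+\gamma L)^2C$. For such a $\nu$ and any $\alpha$, convolving both measures with $\mathcal N(0,2\gamma)$ divides $\mathrm{KL}(\alpha\|\nu)$ by at least $1+2\gamma/C'$ (Chen et al., 2022, forward step in the proof of Theorem 3). The two deterministic maps in (4) do not increase relative entropy, and the bound follows.

*Part (iii).* Suppose that $h$ is convex, so that $T=\phi'$ satisfies $T'\ge1$. For $a\in\mathbb R$, (5) and (13) give
$$\mathbb E\big[(T(X)-T(a)+\xi)_+-(T(X)-T(a))_+\big]=0 .$$
The function $t\mapsto(t+\xi)_+-t_+$ is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. Since $X-a$ lies between $0$ and $T(X)-T(a)$, it follows that
$$\mathbb E[(X-a+\xi)_+-(X-a)_+]\ge0 .$$

Let $0\le\zeta\in C_c^\infty$ and $w(x)=\int(x-a)_+\zeta(a)\,da$. Then $\mathbb E[w(X+\xi)-w(X)]\ge0$. Uniformly on $\mathbb R$,
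$$w*\mathcal N(0,2\gamma)=w+\gamma\zeta+\tfrac{\gamma^2}2\zeta''+O(\gamma^3).$$
Since $V'\in L^2(\pi)$, Taylor's formula and dominated convergence give
$$\mathbb E[w(X+\xi)-w(X)]=\gamma\int(\zeta-w'V')\,d\pi+\gamma^2\int\big(\tfrac12\zeta V'^2-\zeta'V'+\tfrac12\zeta''\big)d\pi+o(\gamma^2).$$
After integration by parts, the first integral vanishes and the second equals $-\frac12\int V'(\zeta\pi)'\,dx$. Letting $\gamma\to0$ along the sequence, we obtain $\int V'(\zeta\pi)'dx\le0$.

By mollification, this extends to nonnegative Lipschitz $\zeta$ with compact support. Taking $\zeta=\eta/\pi$ with $0\le\eta\in C_c^\infty$ shows that $V''\ge0$ as a distribution.

*Example 5.2.* Here $-1\le(\log\nu_t)''\le0$ for all $t\ge0$. By (14),
$$e^{-\gamma}J_0\le J_\gamma\le\bar J\le J_0 .$$
Equation (7) says that $J_\pi=\bar J$. Since $Q_\pi'\ge Q_0'$, the law $\pi$ has a smooth positive density on all of $\mathbb R$.

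Put $T=Q_\gamma\circ Q_\pi^{-1}$ and $S=Q_0\circ Q_\pi^{-1}$. By (15), $T-S=\gamma V'$. Since $S_\#\pi=\nu$ and $T_\#\pi=\nu_\gamma$, equation (5) holds with $\phi'=T$, and $V'\in L^2(\pi)$.

The displayed bounds give $0<S'\le1\le T'\le e^\gamma$. Hence $S=\mathrm{id}-\gamma f'$ and $T=\mathrm{id}+\gamma h'$, where $f,h$ are convex with bounded second derivatives and $V=f+h$. If $\lambda\sup h''<1$, then $h=r_1^\lambda$ for the finite convex function $r_1=(h^*-\frac\lambda2|\cdot|^2)^*$.

Finally, if $\pi$ were Gaussian, part (i) and Remark 3.2 would make $S$ affine. Then $\nu$ would be Gaussian, a contradiction. ∎

### B.7 Proof of Proposition 5.3

Let $\psi$ be convex with $\nabla\psi\in L^2(\sigma)$. Since $\sigma$ is centered, replacing $\psi$ by $D_\psi(\cdot,0)$ changes neither side of (6). After this replacement $\langle x,\nabla\psi\rangle\ge0$, and Lemma A.1 gives
$$\int\langle\nabla\psi,x\rangle\,d\sigma\ge\tfrac32R^2\Big(\inf_{B_{2R}}\sigma\Big)\Delta\psi(B_R).$$
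Lemmas 4.1 and 3.1 prove the first claim.

For the second, Lemma A.3 with target $\sigma$ gives $\nabla^2\phi\succeq\sqrt{\gamma m_*}\,I\succeq\gamma I$. So $\phi-\gamma V$ is convex. ∎
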